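# The regular simplex is the optimal k-means codebook of a Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension at least two, the optimal $k$-means centers of a standard Gaussian vector have been known only for $k\le 3$. We determine them for every $k$ and every dimension $d\ge k-1$. They are the vertices of a centered regular simplex, unique up to orthogonal transformations, and the optimal cost is $d-k\mu_k^2/(k-1)$, where $\mu_k$ is the expected maximum of $k$ independent standard normals. No assumption is made on the norms of the centers or the masses of the clusters. As consequences, we obtain a sharp bound for Gaussian data with arbitrary covariance, and the exact maximum of the total Fisher information that a $k$-valued message can carry about a Gaussian mean.

## I. Introduction

The $k$-means problem asks for $k$ centers that minimize the expected squared distance from a random vector to its nearest center. Its solutions are called optimal quantizers in information theory [7] and principal points in statistics [5], and they are the limits of empirical $k$-means [14]. Very few are known, even for the standard Gaussian. The case $k=2$ reduces to one dimension [5], [7, Example 4.20]. The case $k=3$ was settled only recently by Gou and Long, who proved that an equilateral triangle is the unique optimum [6]. To our knowledge, no case with $k\ge4$ and $d\ge2$ has been settled, including the tetrahedron in $\mathbb R^3$.

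The natural candidate for $k\le d+1$ is the regular simplex. If all centers are required to have the same norm, its optimality is equivalent to the simplex mean width conjecture, which follows from Mulgund's recent resolution of the weak simplex conjecture [12]. In $k$-means, however, the norms are free. A codebook may spend one center on a heavy cluster near the origin and push the others outward, and the equal-norm theorem does not cover such competitors.

Theorem 1 shows that none of them wins. Its proof bounds the gain of an arbitrary codebook over the simplex by a sum of $k$ terms, each depending only on the norm of one center. Each term is then shown to be negative unless that norm equals the radius of the optimal simplex.

Two consequences follow. Proposition 2 bounds the variance that $k$ clusters can explain for any Gaussian, and it solves $k$-means exactly when the leading $k-1$ principal components have equal variance. Proposition 3 gives the sharp form of an information inequality used in distributed estimation.

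## II. Theoretical results

Let $X\sim\mathcal N(0,I_d)$. The cost of a codebook $C=(c_1,\dots,c_k)$ in $\mathbb R^d$ is

$$D(C)=\mathbf E\min_{i\le k}\|X-c_i\|^2 .$$

Let $M_k$ be the maximum of $k$ independent standard normal variables, and put

$$\mu_k=\mathbf EM_k,\qquad \sigma_*=\frac{k\mu_k}{k-1},\qquad \nu_k=\frac{k\mu_k^2}{k-1}.$$

We call $C$ a *simplex codebook* if

$$\langle c_i,c_j\rangle=\sigma_*^2\left(\delta_{ij}-\frac1k\right)\quad\text{for all } i,j. \tag{1}$$

Its points are the vertices of a regular simplex centered at the origin, with $\|c_i\|^2=\nu_k$. Such a codebook exists exactly when $d\ge k-1$, and it is unique up to orthogonal transformations.

### A. Optimizing the within-cluster variance

**Theorem 1.** *For all $k\ge2$, $d\ge1$ and every codebook $C$ of $k$ points in $\mathbb R^d$,*

$$D(C)\ge d-\nu_k,$$

*with equality if and only if $C$ is a simplex codebook.*

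**Proposition 2.** *Let $Y\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$.*

1. *Every codebook of $k$ points satisfies $\mathbf E\min_i\|Y-c_i\|^2\ge\operatorname{Tr}\Sigma-\lambda_1\nu_k$. Equality holds if and only if $C/\sqrt{\lambda_1}$ is a simplex codebook in the eigenspace of $\lambda_1$.*
2. *If $d\ge k-1$, some codebook has cost at most $\operatorname{Tr}\Sigma-\nu_k(\lambda_1+\dots+\lambda_{k-1})/(k-1)$.*

Optimal centers of a Gaussian are known to span a leading principal subspace [16], but its dimension is in general unknown [10]. Proposition 2 shows that it is exactly $k-1$ when $\lambda_1=\lambda_{k-1}$.

The cases $k=2,3$ of Theorem 1 are the results of [5], [7] and [6]. We prove the case $k\ge4$ in Appendix A. The proof uses finitely many numerical values of the normal distribution, the gamma function and $\mu_k$. They are recorded in Tables II and III and in Appendix B.

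## III. Algorithms

The usual method for $k$-means is Lloyd's algorithm, which alternates between assigning points to their nearest centers and moving each center to the mean of its cluster [9]. It finds only a fixed point, and Gray and Karnin exhibited several locally optimal Gaussian quantizers in dimensions two and three [8]. Thus the centroid condition cannot identify the optimum.

Global bounds come from two other directions. Shannon's converse gives $D(C)\ge dk^{-2/d}\ge d-2\log k$, but it is not attained. Mulgund's theorem is sharp: if a centered Gaussian vector has unit variances and its covariance $R$ satisfies $R\succeq\mathbf 1\mathbf 1'/k$, then its maximum is stochastically dominated by $M_k$ [12]. Its equality cases are studied in [15]. Our proof takes two ideas from [12]: adding a common normal variable to all the scores, and bounding an orthant probability through exponentially tilted half-lines. The new step is Lemma 8, which handles unequal norms.

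By Theorem 1, the following procedure is globally optimal for $\mathcal N(0,I_d)$ and needs no iteration.

> **Algorithm 1: Simplex quantizer**
>
> **Input:** $x\in\mathbb R^d$ and $k\le d+1$.
>
> 1. Fix a $k\times d$ matrix $H$ with $HH'=I_k-\mathbf 1\mathbf 1'/k$.
> 2. Encode $x$ by the index $i$ of the largest coordinate of $Hx$.
> 3. Decode $i$ as $c_i=\sigma_*H'e_i$.

## IV. Fisher information of a message

In distributed estimation, a machine observes $\vartheta+X$ and sends a message $M\in\{1,\dots,k\}$, possibly after randomization. Barnes, Han and Özgür derive minimax lower bounds from the fact that the trace of the Fisher information of $M$ is $O(\log k)$ [2]. Theorem 1 gives its exact maximum when $d\ge k-1$.

**Proposition 3.** *For every channel from $\mathbb R^d$ to $\{1,\dots,k\}$ and every $\vartheta$, the Fisher information matrix $J_M(\vartheta)$ of the message satisfies*

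$$\operatorname{Tr}J_M(\vartheta)=\mathbf E\big\|\mathbf E[X\mid M]\big\|^2\le\nu_k .$$

*Equality holds if and only if $M$ is almost surely the index of the point nearest to $X$ in a simplex codebook.*

## V. Example

For $k=4$ we have $\mu_4=6\pi^{-3/2}\arctan\sqrt2$. Hence the best two-bit quantizer of a standard Gaussian in dimension $d\ge3$ is a regular tetrahedron, with cost

$$d-\frac{48}{\pi^3}\left(\arctan\sqrt2\right)^2 .$$

Table I compares the optimum with the rule that keeps the signs of $\log_2k$ coordinates.

**Table I.** Explained variance $d-D(C)$, for $d\ge k-1$.

| $k$ | Signs | Optimum $\nu_k$ | Bound $2\log k$ |
|---|---|---|---|
| 2 | 0.637 | 0.637 | 1.386 |
| 4 | 1.273 | 1.413 | 2.773 |
| 8 | 1.910 | 2.316 | 4.159 |
| 16 | 2.546 | 3.327 | 5.545 |

## VI. Conclusion

We have solved the population $k$-means problem for the standard Gaussian whenever a regular simplex with $k$ vertices fits in the space. Equal norms and equal cluster masses are conclusions of the theorem.

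The result has three limitations. For $k>d+1$ the bound remains valid but is not attained, and the optimal codebooks are unknown. When $\lambda_1>\lambda_{k-1}$, Proposition 2 only brackets the optimal cost. Finally, the proof uses Gaussian tilting, so it does not extend directly to other spherical distributions.

## Appendix A. Auxiliary results and proof of the main theorem

Lemma 4 bounds a Gaussian orthant integral without reference to the correlations. Lemmas 5–7 collect one-dimensional facts. Lemma 8 uses them to show that a center of the wrong norm is unprofitable. We then prove Theorem 1 and Propositions 3 and 2. In Lemmas 6–8 and the proof of Theorem 1, $k\ge4$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The map $x\mapsto x+\varphi(x)/\Phi(x)$ gives the mean of the density proportional to $e^{xt-t^2/2}$ on $t>0$, and its derivative is the variance. It is therefore an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Let $x=x(a)$ be its inverse, and define the following functions of $a>0$:

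$$\theta=\frac{\varphi(x)}{\Phi(x)}=a-x,\qquad v=1-a\theta,\qquad \ell=-\log\Phi(x),\qquad I=\ell-\frac{\theta^2}2,$$

$$\kappa=\frac av,\qquad q=a\kappa,\qquad \beta=\frac{a\ell}{\theta}.$$

Here $v\in(0,1)$ is the variance just mentioned. Differentiation gives

$$x'=1/v,\qquad \theta'=-\kappa\theta,\qquad \ell'=-\theta/v,\qquad v'=\theta(q-1),\qquad I'=-\theta. \tag{2}$$

For $W=0$, the next lemma is a case of the centered product inequality [12, Theorem 4.1]; see also [11]. A tilted form appears in [4]. For completeness we give the doubling proof, which follows [12].

**Lemma 4.** *Let $(Z_1,\dots,Z_k,W)$ be a centered Gaussian vector with $\operatorname{Var}Z_i=1$, and let $a_1,\dots,a_k>0$. Then*

$$\mathbf E\left[e^W\mathbf 1\{Z_i\le a_i\text{ for all }i\}\right]\ge\exp\Big(-\sum_iI(a_i)\Big).$$

*Proof.* Put $f_{i,0}(z)=e^{I(a_i)+\theta(a_i)z}\mathbf 1\{z\le a_i\}$. This function is log-concave, and $f_{i,0}\varphi$ is a probability density with mean zero and variance $v(a_i)$. Define

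$$f_{i,n+1}(z)=\int f_{i,n}\Big(\frac{z+t}{\sqrt2}\Big)f_{i,n}\Big(\frac{z-t}{\sqrt2}\Big)\varphi(t)\,dt .$$

Each $f_{i,n}$ is log-concave by Prékopa's theorem. Moreover, $f_{i,n}\varphi$ is the density of $2^{-n/2}$ times a sum of $2^n$ independent variables with density $f_{i,0}\varphi$.

Let $S_n=\mathbf E\big[e^{2^{n/2}W}\prod_if_{i,n}(Z_i)\big]$. Rotating two independent copies of $(Z,W)$ by $45^\circ$ gives

$$S_n^2=\mathbf E\Big[e^{2^{(n+1)/2}W}\prod_if_{i,n}\Big(\frac{Z_i+Z_i'}{\sqrt2}\Big)f_{i,n}\Big(\frac{Z_i-Z_i'}{\sqrt2}\Big)\Big],$$

where $Z'$ is an independent copy of $Z$. Given $(Z,W)$, the $i$th factor is even and log-concave in $Z_i'$, so it is a mixture of indicators of symmetric intervals. Šidák's inequality [17] states that $\mathbf P(|Z'_i|\le t_i\text{ for all }i)\ge\prod_i\mathbf P(|Z'_i|\le t_i)$. It yields $S_n^2\ge S_{n+1}$.

By the central limit theorem, there is $\eta>0$ such that, for large $n$, every $f_{i,n}\varphi$ gives mass at least $\eta$ to both $[-2,-1]$ and $[1,2]$. Then $f_{i,n}\ge\eta$ at some point of each interval, and by log-concavity on all of $[-1,1]$. By the symmetry of $(Z,W)$ and $\cosh\ge1$,

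$$S_n\ge\eta^k\,\mathbf P(\max_i|Z_i|\le1)>0 .$$

Letting $n\to\infty$ in $S_0\ge S_n^{2^{-n}}$ gives $S_0\ge1$, which is the claim. ∎

**Lemma 5.** *On $(0,\infty)$:*

1. *$v$ and $q$ are increasing, $1<q<1+2a^2$, and $\theta$ is convex;*
2. *$2\le\kappa\le a+9/(8a)$;*
3. *$\beta\le1$ and $\beta/\kappa\le2/5$.*

*Proof.* The density proportional to $e^{xt-t^2/2}$ on $t>0$ has strictly increasing failure rate, so its coefficient of variation is below one [1]. That is, $q=a^2/v>1$. After rescaling, this density tends to the exponential as $a\to0$, so $q\to1$ and $v\to0$. By (2), $v$ is increasing, and hence so is $\theta'=-(1-v)/v$.

Put $f=(1-v)q$, so that $q=a^2+f$. From (2),

$$\frac{aq'}q=\frac{1+v-f}v,\qquad \frac{a\kappa'}\kappa=\frac{1-f}v,\qquad \frac{af'}f=\frac{1+2v-q}v. \tag{3}$$

At a zero of $1+v-f$ we have $q'=0$, so the derivative of $1+v-f$ there is $v'(1+q)>0$. If $1+v-f$ were nonpositive at some point, it would therefore be negative to the left of that point. Then $q$ would decrease from its limit $1$, which is impossible. So $f<1+v$, the function $q$ is increasing, and $q<a^2+1+v<1+2a^2$. This proves 1.

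The function $f$ tends to $1$ at zero and to $0$ at infinity. At a critical point, $f=(1-v)(1+2v)\le9/8$. Hence $\kappa=a+f/a\le a+9/(8a)$. The function $\kappa$ tends to infinity at both ends. At its minimum $f=1$, so $\kappa^2=q/v=1/(v(1-v))\ge4$. This proves 2.

Next, $\beta'=\kappa\,[\beta(1+1/q)-1]$, and $\beta\to1$ at infinity. If $\beta<q/(1+q)$ at some point, then $\beta$ decreases from there on, because $q/(1+q)$ increases. This contradicts the limit. Hence $\beta$ is nondecreasing and at most $1$.

**Table II.** Values used in Lemma 5.

| $x(a)$ | 1.25 | 1.5 | 1.75 | 2.25 | 2.5 |
|---|---|---|---|---|---|
| $\beta\le$ | 0.796 | 0.817 | 0.838 | 0.875 | 0.891 |
| $\kappa\ge$ | 2.06 | 2.12 | 2.20 | 2.46 | 2.50 |

At $x=1.25$ we have $f<0.9$ and $v>0.7$. By (3), $af'=(1-2v)/(1-v)<0$ wherever $f=1$ and $v>1/2$. So $f<1$, and $\kappa$ is increasing, for $x\ge1.25$. Now $\beta/\kappa\le0.796/2$ for $x\le1.25$, and $\beta/\kappa\le1/2.5$ for $x\ge2.5$. Between consecutive columns of Table II, divide the right value of $\beta$ by the left value of $\kappa$. All four ratios are below $2/5$. ∎

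Define $T>0$ by $x(T)=M_k$, and put $G=-\log(k\ell(T))$. Then $e^{-G}$ is standard exponential, and $\mathbf EG$ is Euler's constant $\gamma$. Since $M_k$ has density $k\Phi^{k-1}\varphi=k\theta\,\Phi^k$, every function $h$ of $a$ satisfies

$$\int_{\mathbb R}\Phi(x)^kh(a)\,dx=\frac1k\,\mathbf E\frac{h(T)}{\theta(T)} \tag{4}$$

whenever either side is defined.

**Lemma 6.** *The variable $T$ is an increasing $\frac25$-Lipschitz function of $G$. Moreover, $\mathbf ET=k\,\mathbf E\theta(T)=\sigma_*$, and $\sigma_*$ increases with $k$. For every convex $F$ for which the expectations exist,*

$$\mathbf EF(T-\sigma_*)\le\mathbf EF\big(\tfrac25(G-\gamma)\big). \tag{5}$$

*Proof.* By (2), $dT/dG=\beta(T)/\kappa(T)\le2/5$. Integration by parts gives

$$\mu_k=k(k-1)\int\varphi^2\Phi^{k-2}=(k-1)\,\mathbf E\theta(T).$$

Since $T=M_k+\theta(T)$, both means follow. The law of $T$ increases stochastically with $k$, so $\sigma_*$ increases.

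Let $U=T-\sigma_*$ and $U^*=\frac25(G-\gamma)$. Both $F'(U)$ and $U^*-U$ are nondecreasing in $G$, and the latter has mean zero. Convexity and Chebyshev's association inequality give $\mathbf EF(U^*)-\mathbf EF(U)\ge\mathbf E[F'(U)(U^*-U)]\ge0$. ∎

In particular, $\sigma_*\ge1.372$. Put

$$K=\sigma_*+2,\qquad \Lambda(w)=\log\Gamma(1+w)+\gamma w=\log\mathbf Ee^{-w(G-\gamma)} .$$

Call $(b,\varepsilon)$ *admissible* if either $\varepsilon=1$ and $0<b\le\min(\sqrt k-1,4)$, or $k\ge26$ and $(b,\varepsilon)=(4,0)$. Put $\rho=(2+b)^2/(4+4b)$ in the first case and $\rho=125/64$ in the second. The following numerical bounds are proved in Appendix B.

**Lemma 7.** *For every admissible pair, with $w=\frac25Kb$,*

$$c:=(1+b)\Big(1-\frac{1-\varepsilon}{b^2}\Big)-0.32\,\frac K{\sigma_*}(1+b)^2\,\frac{\Lambda(w)}{w^2}\ \ge\ 0.3. \tag{6}$$

*There is also a number $a_k<\sigma_*$, with $a_k\ge\sigma_*/2+0.0722/\sigma_*$ and, if $k\ge26$, with $a_k\ge\sigma_*/2+0.076$, that has two properties. First, $k\theta(a_k)\ge3.5$. Second, for every admissible pair,*

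$$L:=\rho k\Big(1+\frac1{4e\theta(a_k)}\Big)\mathbf E\Big[\frac{(\sigma_*-T)^2}{\sigma_*T};\,T\le a_k\Big]\le\min\Big(0.17,\frac{1.5}{K\sigma_*}\Big). \tag{7}$$

Since $\kappa\ge2$, we have $\theta(a)\ge\theta(a_k)e^{2(a_k-a)}$ for $a\le a_k$. Hence

$$\frac{a_k-a}{\theta(a)}\le\frac1{2e\,\theta(a_k)}\qquad(0<a\le a_k). \tag{8}$$

We come to the main lemma. For $\sigma>0$ define

$$A_\sigma(a)=\frac{\sigma_*}\sigma\Big(a-\frac{\sigma_*}2\Big)+\frac\sigma2 .$$

Given a function $z\ge0$ on $(0,\infty)$ with $A_\sigma+\sigma_*z/\sigma>0$, put

$$\Delta_\sigma(a)=I\Big(A_\sigma(a)+\frac{\sigma_*}\sigma z(a)\Big)-I(a)+k\Big(\theta(a)z(a)+\frac{z(a)^2}2\Big). \tag{9}$$

For $\sigma=\sigma_*$ we take $z=0$, and then $\Delta_\sigma=0$.

**Lemma 8.** *For every $\sigma\ge\sigma_*/\sqrt k$ with $\sigma\ne\sigma_*$, the function $z$ can be chosen so that $\mathbf E[\Delta_\sigma(T)/\theta(T)]<0$.*

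*Proof.* **Large norms: $\sigma>\sigma_*$.** Take $z=0$. Write $\lambda=\sigma/\sigma_*$, $h=\lambda^2-1$ and $A=A_\sigma(T)$, so that $\lambda A=T+\sigma_*h/2$. The bound $A\ge T/\lambda$ and (4) justify differentiating under the expectation on $\sigma\ge\sigma_*$:

$$\frac d{d\sigma}\mathbf E\frac{\Delta_\sigma(T)}{\theta(T)}=\frac{\sigma_*}{\sigma^2}\,\mathbf E\Big[\frac{\theta(A)}{\theta(T)}\Big(T-\sigma_*-\frac{\sigma_*h}2\Big)\Big].$$

Let $\tilde{\mathbf E}$ denote expectation after reweighting by $\theta(A)/\theta(T)$ and normalizing. It suffices to prove $\tilde{\mathbf E}T-\sigma_*<\sigma_*h/2$.

The logarithm of the weight has derivative

$$\frac d{dG}\log\frac{\theta(A)}{\theta(T)}=\beta(T)\Big(1-\frac{\kappa(A)}{\lambda\kappa(T)}\Big).$$

If $A\le T$, the monotonicity of $v$ gives $\kappa(A)/(\lambda\kappa(T))\ge A/(\lambda T)\ge1/(1+h)$. If $A>T$, the monotonicity of $q$ gives

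$$\frac{\kappa(A)}{\lambda\kappa(T)}\ge\frac T{\lambda A}=\frac1{1+h\sigma_*/(2T)}\ge\frac1{1+h}-h\Big(\frac{\sigma_*}{2T}-1\Big)_+ .$$

By (8) and $k\theta(a_k)\ge3.5$,

$$\beta(T)\Big(\frac{\sigma_*}{2T}-1\Big)_+=e^{-G}\,\frac{(\sigma_*/2-T)_+}{k\theta(T)}\le0.053\,e^{-G}.$$

So the logarithmic derivative of the weight is at most $h/(1+h)+0.053\,h\,e^{-G}$.

Let $G'$ be such that $e^{-G'}$ has the gamma law with shape $1/(1+h)$ and rate $1+0.053h$. The last bound is exactly the logarithmic derivative of the density of $G'$ relative to that of $G$. By monotone likelihood ratios, $G'$ stochastically dominates $G$ under both the original and the reweighted law. With $\psi$ the digamma function, Lemma 6 gives

$$\tilde{\mathbf E}T-\sigma_*\le\tfrac25(\mathbf EG'-\mathbf EG)=\tfrac25\Big[\psi(1)-\psi\Big(\frac1{1+h}\Big)+\log(1+0.053h)\Big].$$

Moreover,

$$\psi(1)-\psi\Big(\frac1{1+h}\Big)=\sum_{j\ge1}\frac h{j\,(j+(j-1)h)}\le\frac{\pi^2}6h .$$

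Therefore $\tilde{\mathbf E}T-\sigma_*\le0.68h<\sigma_*h/2$, as required.

**Small norms: $\sigma<\sigma_*$.** We prove the claim for every admissible $(b,\varepsilon)$, with $\sigma=\sigma_*/(1+b)$ and with $A_\sigma(T)$ replaced by

$$A=(1+b)(T-\sigma_*/2)+\varepsilon\sigma/2 .$$

The pairs with $\varepsilon=1$ cover $\sigma\ge\sigma_*/5$. A smaller $\sigma$ occurs only if $k\ge26$, and for it we use the function $z$ of the pair $(4,0)$. Since then $T-\sigma_*/2+z>0$, the argument of $I$ in (9) is at least $5(T-\sigma_*/2+z)$. As $I$ is decreasing, the claim for $(4,0)$ implies the claim for that $\sigma$.

Fix an admissible pair and put

$$\delta=\sigma_*-\sigma=\sigma b,\qquad n=\frac{\delta^2}{2\sigma_*}\le0.32\,\sigma_*,\qquad t_1=\sigma_*-\frac{\sigma(b^2-1+\varepsilon)}{2b},$$

$$y=T-A=b(t_1-T),\qquad \mathcal E(y)=\frac{e^{Ky}-1}K .$$

Note that $\sigma_*-\delta/2\le t_1\le\sigma_*$ and $t_1^2=\rho\sigma\sigma_*$. We bound $\Delta_\sigma/\theta$ by $\mathcal E(y)$ plus one error for each tail of $T$.

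*Main term.* By (5) and (6),

$$\log\mathbf Ee^{Ky}\le\Lambda(\tfrac25Kb)-\frac{K\sigma(b^2-1+\varepsilon)}2=-cKn\le-0.3Kn. \tag{10}$$

*Case $y>0$ and $A\ge0.38$.* Take $z=0$. Here $A<T<\sigma_*$, and $\kappa\le K$ on $[0.38,\sigma_*]$ by Lemma 5. Hence

$$\frac{I(A)-I(T)}{\theta(T)}=\int_0^y\frac{\theta(T-t)}{\theta(T)}\,dt\le\mathcal E(y).$$

*Case $y>0$ and $A<0.38$.* Put $A'=\min(0.38,\,Te^{-y/T})\ge A$ and $z=(A'-A)/(1+b)$. The argument of $I$ in (9) is then $A'>0$. With $\lambda=1/(1+b)$,

$$T+z\le T+\lambda(0.38-A)=\frac{\sigma_*}2+0.38\lambda-\frac{\varepsilon\lambda^2\sigma_*}2\le\min\Big(a_k,\ \frac{\sigma_*}2+0.076\Big). \tag{11}$$

We claim that $I(A')-I(T)\le\theta(T)\mathcal E(y)$. If $A'=0.38$, this follows as in the previous case, since $0<T-A'\le y$. Otherwise, let $a=Te^{-t/T}$ for $0\le t\le y$. Then $dI(a)/dt=a\theta(a)/T$, which equals $\theta(T)$ at $t=0$. Its logarithmic derivative is $(q(a)-1)/T\le2T\le K$. Integrating proves the claim.

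It remains to bound the last term of (9). Since $A'-A\le y^2/(2T)$ and $t_1-T\le t_1(1-T/\sigma_*)$,

$$z\le\frac{n(t_1-T)^2}{\sigma T}\le n\rho\,\frac{(\sigma_*-T)^2}{\sigma_*T}.$$

By (8) and (11), $z/(2\theta(T))\le1/(4e\theta(a_k))$. So the error contributed by this case is

$$\mathbf E\Big[kz\Big(1+\frac z{2\theta(T)}\Big)\Big]\le Ln. \tag{12}$$

*Case $y\le0$.* Take $z=0$. Here $T\ge t_1\ge0.6\sigma_*>0.82$. Put $\kappa_0=T+9/(8T)$ and $\kappa_1=\kappa_0+1/\kappa_0$. Lemma 5 gives $\kappa(T+t)\le\kappa_0+t$, so

$$\frac{I(T)-I(A)}{\theta(T)}\ge\int_0^{|y|}e^{-\kappa_0t-t^2/2}\,dt\ge\int_0^{|y|}e^{-\kappa_1t}\,dt .$$

For the second inequality, the difference of the integrands is first positive and then negative. Its integral over $(0,\infty)$ is nonnegative by the standard bound $(1-\Phi(t))/\varphi(t)\ge t/(1+t^2)$.

For $0.82\le T\le2.57$ we have $\kappa_1\le3.35\le K$, and for $T\ge2.57$ we have $\kappa_1\le T+0.8$. Thus $\kappa_1\le K+(U-1.2)_+$, where $U=T-\sigma_*$. It follows that

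$$\frac{I(A)-I(T)}{\theta(T)}\le\mathcal E(y)+(U-1.2)_+\min\Big(\frac1{K^2},\frac{y^2}2\Big).$$

Let $r$ be the expectation of the last term. We have $|y|\le b(U+\delta/2)$. Apply (5) to the convex functions $(u-1.2)_+$ and $(u-1.2)_+(u+\delta/2)^2$, and bound the density of $G$ by $e^{-g}$. Since $\frac25e^{-\gamma-3}<0.0112$,

$$r\le0.0112\,\min\Big(\frac1{K^2},\ \frac{b^2}2\big[(2+\delta/2)^2+0.32\big]\Big).$$

If $\delta\ge0.2$, the first bound and $K^2\ge8\sigma_*$ give $r\le0.07n$. If $\delta\le0.2$, then $b^2/2=n\sigma_*/\sigma^2\le n$, and the second bound gives $r\le0.07n$ again. Hence

$$Kr\le\min(0.07Kn,\ 0.0034). \tag{13}$$

*Summation.* Let $N=0.3Kn>0$. By (7) and $n\le0.32\sigma_*$, we have $KLn\le0.6\min(N,1)$. Combining (10), (12) and (13),

$$K\,\mathbf E\frac{\Delta_\sigma(T)}{\theta(T)}\le-(1-e^{-N})+0.6\min(N,1)+\min(0.24N,\ 0.0034).$$

For $N\le0.1$ this is negative, because $1-e^{-N}\ge0.95N$. For $N\ge0.1$ it is negative, because $1-e^{-N}-0.6\min(N,1)\ge0.03$. By concavity, that last bound need only be checked at $N=0.1$ and $N=1$. ∎

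**Proof of Theorem 1.** Let $\xi$ be a standard normal variable independent of $X$. Put

$$s=\frac{\sigma_*}{\sqrt k},\qquad \sigma_i^2=\|c_i\|^2+s^2,\qquad Z_i=\frac{\langle c_i,X\rangle+s\xi}{\sigma_i},\qquad V=\max_i\Big(\sigma_iZ_i-\frac{\sigma_i^2}2\Big).$$

The $Z_i$ have unit variance, and expanding the square gives $D(C)=d-2\,\mathbf EV-s^2$. The variable $V_*=\sigma_*M_k-\sigma_*^2/2$ satisfies $2\,\mathbf EV_*+s^2=\nu_k$. So we must prove $\mathbf EV\le\mathbf EV_*$.

*The inequality.* Let $z_i$ be the function chosen for $\sigma_i$ in Lemma 8, with $z_i=0$ if $\sigma_i=\sigma_*$. Fix $a>0$ and put

$$x=x(a),\qquad t=\sigma_*x-\frac{\sigma_*^2}2,\qquad \bar z=\max_iz_i(a),\qquad \alpha=\sigma_*(\theta(a)+\bar z).$$

Since $x+\theta(a)=a$,

$$B_i:=\frac{t+\alpha+\sigma_i^2/2}{\sigma_i}=A_{\sigma_i}(a)+\frac{\sigma_*}{\sigma_i}\bar z>0 .$$

Shifting the mean of $\xi$ by $\alpha/s$ and applying Lemma 4,

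$$\mathbf P(V\le t)=e^{-\alpha^2/(2s^2)}\,\mathbf E\big[e^{\alpha\xi/s}\mathbf 1\{Z_i\le B_i\text{ for all }i\}\big]\ge\exp\Big(-\frac k2(\theta(a)+\bar z)^2-\sum_iI(B_i)\Big).$$

Now $I$ is decreasing, $\theta\bar z+\bar z^2/2\le\sum_i(\theta z_i+z_i^2/2)$, and $I+\theta^2/2=-\log\Phi(x)$. Therefore

$$\mathbf P(V\le t)\ge\Phi(x)^k\exp\Big(-\sum_i\Delta_{\sigma_i}(a)\Big)\ge\Phi(x)^k\Big(1-\sum_i\Delta_{\sigma_i}(a)\Big). \tag{14}$$

Since $\mathbf P(V_*\le t)=\Phi(x)^k$, integrating in $t$ and using (4) gives

$$\mathbf EV-\mathbf EV_*\le\frac{\sigma_*}k\sum_{i=1}^k\mathbf E\frac{\Delta_{\sigma_i}(T)}{\theta(T)}\le0 .$$

*The equality case.* For a simplex codebook, $\sigma_i=\sigma_*$ and the $Z_i$ are independent, so equality holds.

Conversely, suppose equality holds. Lemma 8 forces $\sigma_i=\sigma_*$ for all $i$. By (14), $\max_iZ_i$ is then stochastically dominated by $M_k$. The two have the same mean, hence the same law. With $\bar\Phi=1-\Phi$, for $i\ne j$,

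$$\mathbf P(Z_i>x,\,Z_j>x)\le k\bar\Phi(x)-\mathbf P(\max_lZ_l>x)\le\binom k2\bar\Phi(x)^2 .$$

If the correlation $R_{ij}$ were positive, the left side would be $\exp(-(1+o(1))x^2/(1+R_{ij}))$ as $x\to\infty$, which is too large. So $R_{ij}\le0$ for all $i\ne j$. On the other hand,

$$\sum_{i,j}R_{ij}=\frac{\|\sum_ic_i\|^2+k^2s^2}{\sigma_*^2}\ge k .$$

Hence $R$ is the identity, which is (1). ∎

**Proof of Proposition 3.** Differentiating the Gaussian density shows that the score of the message $i$ is $c_i=\mathbf E[X\mid M=i]$. This gives the identity. Set $c_i=0$ for messages of probability zero. Then

$$d-\mathbf E\|c_M\|^2=\mathbf E\|X-c_M\|^2\ge D(C)\ge d-\nu_k .$$

Equality forces $C$ to be a simplex codebook and $c_M$ to be almost surely its point nearest to $X$. Conversely, a simplex codebook is optimal, so its points are the means of their clusters, and equality holds. ∎

**Proof of Proposition 2.** Write $Y=\Sigma^{1/2}X$, and let $M$ be the index of the center nearest to $Y$. By Proposition 3,

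$$\mathbf E\|Y-c_M\|^2\ge\operatorname{Tr}\Sigma-\mathbf E\big\|\Sigma^{1/2}\mathbf E[X\mid M]\big\|^2\ge\operatorname{Tr}\Sigma-\lambda_1\nu_k .$$

Equality requires $c_i=\Sigma^{1/2}\mathbf E[X\mid M=i]$, where these conditional means form a simplex codebook in the eigenspace of $\lambda_1$. The converse follows from Theorem 1 applied in that eigenspace.

For part 2, run Algorithm 1 on $X$ with $H'H$ equal to the projection onto the leading $k-1$ principal components, and decode $i$ as $\Sigma^{1/2}c_i$. The vector $c_M=\mathbf E[X\mid M]$ has covariance $\nu_kH'H/(k-1)$, which gives the stated cost. ∎

## Appendix B. Proof of Lemma 7

In Table III, the ranges of $\sigma_*$ come from its monotonicity in $k$ and the tabulated values of $\mu_k$ [3]. The column $\bar b$ bounds all admissible $b$.

**Table III.** Values used in Lemma 7. The last entry for $c$ is for $\varepsilon=0$.

| $k$ | Range of $\sigma_*$ | $\bar b$ | $c$ at $\bar b$ | $x(a_k)$ | $k\theta(a_k)$ | $L$ |
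|---|---|---|---|---|---|---|
| 4 | [1.372, 1.373] | 1 | ≥ 0.33 | −0.15 | ≥ 3.5 | ≤ 0.11 |
| 5–6 | [1.453, 1.521] | 1.5 | ≥ 0.33 | 0.05 | ≥ 3.8 | ≤ 0.16 |
| 7–9 | [1.577, 1.671] | 2 | ≥ 0.38 | 0.25 | ≥ 4.5 | ≤ 0.17 |
| 10–14 | [1.709, 1.835] | 3 | ≥ 0.38 | 0.40 | ≥ 5.6 | ≤ 0.16 |
| 15–25 | [1.859, 2.048] | 4 | ≥ 0.43 | 0.62 | ≥ 6.7 | ≤ 0.17 |
| ≥ 26 | [2.061, ∞) | 4 | ≥ 0.47 | see below | ≥ 6.6 | ≤ 0.17 |

**The bound (6).** The product formula for $\Gamma$ gives

$$\frac{\Lambda(w)}{w^2}=\sum_{j\ge1}\int_0^1\frac{t\,dt}{j(j+tw)} .$$

It follows that $c$ increases with $\sigma_*$ for fixed $b$. For $\varepsilon=1$ it is also concave in $b$, because a square divided by a positive affine function is convex. So it suffices to evaluate $c$ at the left end of each range of $\sigma_*$, for $b\to0$ and for $b=\bar b$. The first value is $1-0.32(K/\sigma_*)\pi^2/12\ge0.35$. The second is in Table III. In the last row, the value for $\varepsilon=1$ is larger than the one shown.

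**The bound (7).** Let $\Omega(t)=(\sigma_*-t)^2/(\sigma_*t)$, which decreases on $(0,\sigma_*]$. By (2),

$$\frac{d\log\mathbf P(T\le a)}{d\log a}=\frac{k(1-v(a))}{v(a)},$$

and the right side decreases in $a$. Let $m>1$ be a lower bound for its value at $a_k$. Then $\mathbf P(T\le a\mid T\le a_k)\le(a/a_k)^m$, and so

$$\mathbf E[\Omega(T)\mid T\le a_k]\le\bar\Omega:=\frac{m\sigma_*}{(m-1)a_k}-2+\frac{ma_k}{(m+1)\sigma_*}.$$

Consequently,

$$L\le\rho\,k\,\Phi(x(a_k))^k\Big(1+\frac1{4e\theta(a_k)}\Big)\bar\Omega. \tag{15}$$

*Case $k\le25$.* Define $a_k$ by Table III. In each row, $\sigma_*/2+0.0722/\sigma_*\le a_k<\sigma_*$, and $k\Phi(x(a_k))^k$ decreases in $k$. Evaluating (15) at the smallest $k$, the largest $\sigma_*$ and $b=\bar b$ gives the last column. Since $K\sigma_*\le8.3$, (7) follows.

*Case $k\ge26$.* Take $a_k=\sigma_*/2+0.076$, which exceeds $1.1$, and put $p=k\ell(a_k)$. The Lipschitz bound of Lemma 6 gives $\sigma_*-a_k\le\frac25\mathbf E(G+\log p)_+$. That is,

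$$1.25\sigma_*-0.19\le\int_0^p\frac{1-e^{-t}}t\,dt\le\gamma+\log p+\frac{e^{-p}}p .$$

The left side exceeds $2.38$, while the integral up to $6$ is below $2.37$. Hence $p>6$, and then $p\ge e^{1.25\sigma_*-0.768}$.

By Lemma 5, $k\theta(a_k)=pa_k/\beta(a_k)\ge6.6$. Likewise $k(1-v)/v=pa_k\kappa/\beta\ge16$ at $a_k$, so we may take $m=16$. As $\sigma_*/2\le a_k\le\sigma_*$, this gives $\bar\Omega\le0.61$.

For $a\ge0.8$ we have $0\le x(a)\le a$, so $\theta(a)\ge\varphi(a)$. Since $\theta$ is convex, Jensen's inequality gives $\sigma_*=k\,\mathbf E\theta(T)\ge k\varphi(\sigma_*)$. Substituting these bounds in (15),

$$L\le1.96\cdot0.61\cdot\sqrt{2\pi}\,\sigma_*e^{\sigma_*^2/2}\big(1+0.24\,e^{a_k^2/2}\big)\exp\big(-e^{1.25\sigma_*-0.768}\big).$$

At $\sigma_*=2.061$ the right side is below $0.17$, and its product with $K\sigma_*$ is below $1.5$. Both quantities decrease for $\sigma_*\ge2.061$, because their logarithmic derivatives are at most

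$$1.25\sigma_*+1.3-1.25\,e^{1.25\sigma_*-0.768}<0 .$$

This proves (7). ∎

## References

[1] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[2] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[3] H. L. Harter, "Expected values of normal order statistics," *Biometrika*, vol. 48, 1961.

[4] T. A. Courtade, "Convex-order minorants and Gaussian correlation inequalities," arXiv:2612.29273, 2026.

[5] B. Flury, "Principal points," *Biometrika*, vol. 77, 1990.

[6] Y. Gou and C. Long, "The optimal three-point quantizer of the standard Gaussian," arXiv:2611.36858, 2026.

[7] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[8] R. M. Gray and E. D. Karnin, "Multiple local optima in vector quantizers," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

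[9] S. P. Lloyd, "Least squares quantization in PCM," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[10] H. Luschgy and G. Pagès, "Sharp asymptotics of the functional quantization problem for Gaussian processes," *Ann. Probab.*, vol. 32, 2004.

[11] E. Milman, S. Nakamura, and H. Tsuji, "The Gaussian conjugate Rogers–Shephard inequality," arXiv preprint, 2025.

[12] A. Mulgund, "Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture," arXiv preprint, 2026.

[13] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[14] D. Pollard, "Strong consistency of $k$-means clustering," *Ann. Statist.*, vol. 9, 1981.

[15] M. Su, K. Yang, H. Xu, and C.-L. I, "The equality cases of the weak simplex conjecture," arXiv:2608.19093, 2026.

[16] T. Tarpey, L. Li, and B. Flury, "Principal points and self-consistent points of elliptical distributions," *Ann. Statist.*, vol. 23, 1995.

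[17] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.
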